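# A converse to the shift-coupling inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift-coupling inequality bounds the total variation distance between the ergodic average laws of two copies of a Markov chain, in terms of their shift-coupling epochs. We prove a converse, for every chain on a standard Borel space and every pair of initial distributions. A single shift-coupling, whose epochs are randomized stopping times, attains the inequality within a factor of 9 at all times $n$, once $n$ times the distance is replaced by its running maximum. The running maximum is needed, and no factor below 2 is possible. The same shift-coupling is within a factor of 9 of optimal for every non-decreasing concave cost. We also find the exact minimum of the expected sum of the epochs. Finally, if two arbitrarily coupled paths intersect by time $m$ with probability $p$, then some shift-coupling succeeds by time $m$ with probability at least $p/2$.

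**Keywords.** shift-coupling, maximal coupling, ergodic average, stopping rule, Poisson equation, Markov chain Monte Carlo.

## 1. INTRODUCTION.

The coupling method loses nothing in principle. Griffeath (1975) showed that two copies of a Markov chain can be coupled so that the coupling inequality is an equality at every time (see also Pitman, 1976; Goldstein, 1979). Thus any true bound on the total variation distance between their laws has a proof by coupling.

For ergodic averages the corresponding tool is *shift-coupling* (Berbee, 1979; Aldous and Thorisson, 1993; Thorisson, 1994, 2000), where the two paths agree from random times $T$ and $T'$ which may differ. Roberts and Rosenthal (1997) used it to bound the bias of Markov chain Monte Carlo estimators with no assumption of aperiodicity. They also related the best possible epochs to potential theory, and suggested that the method might control the distribution of an ergodic average as well as its mean. This raises the question of how much the method itself gives away.

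Partial converses are known. The largest possible probability that the epochs are finite is determined by the limiting distance (Aldous and Thorisson, 1993). For chains whose averages converge uniformly, worst-case mixing times defined by averaging and by stopping rules agree up to constants (Aldous, Lovász, and Winkler, 1997; Peres and Sousi, 2015). Sharp moment results are available in special settings (Greven, 1987, Part II; Liggett, 2002; Mörters and Redl, 2016). Closest to our work, Greven (1987, Part I) constructed epochs before which the two chains have mutually singular occupation measures, and this property serves as the definition of maximality for shift-coupling (Thorisson, 2000, Chapter 5). However, it does not give the correct rate. In Example 6.1 the averages converge at rate $O(n^{-1}\log n)$, while every successful shift-coupling with this property has tail probabilities of order $1/\log n$.

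In this paper we prove a converse which holds at every time, for every chain on a standard Borel space. Given two initial distributions, put

$$B_n=\max_{m\le n}\Big\|\sum_{k=0}^{m-1}\big(\mathcal L(X_k)-\mathcal L(X'_k)\big)\Big\| .$$

We construct one shift-coupling such that, for all $n$,

$$B_n\;\le\;\mathbf E\min\big(\max(T,T'),n\big)\;\le\;\mathbf E\min(T+T',n)\;\le\;9B_n .$$

The first inequality holds for every shift-coupling, and the last is the new one. No irreducibility, recurrence or reversibility is assumed. It follows that this shift-coupling is nearly optimal for all concave costs at once, even among those whose epochs look into the future. It also follows that $B_n$, which involves only one-dimensional distributions, controls the effect of the starting distribution on the whole law of the empirical measure.

The construction proceeds in rounds, each of which applies a resolvent to the mass that is still uncoupled. A round can be carried out at a cost proportional to the mass left *after* it, and we choose the resolvents so that these costs grow geometrically. Such a choice of scales is familiar from $K$-divisibility in interpolation theory (Brudnyi and Krugljak, 1991) and from network design with concave costs (Goel and Post, 2012). We randomize it as in online bidding (Chrobak, Kenyon, Noga, and Young, 2008).

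Section 2 describes the rounds, and Section 3 proves the converse. Section 4 gives exact values for the expected epochs. Section 5 treats paths which intersect without staying together. Section 6 contains examples, including those which show that the form of the converse cannot be improved.

## 2. SHIFT-COUPLINGS FROM STOPPING RULES.

Throughout, $P$ is a Markov kernel on a standard Borel space $\mathcal X$, and $L=I-P$. The chains $\{X_k\}$ and $\{X'_k\}$ have kernel $P$ and initial distributions $\mu$ and $\nu$, and $\sigma=\mu-\nu$. All signed measures are finite. We write

$$\|h\|=\sup_A|h(A)|=\max\big(h^+(\mathcal X),h^-(\mathcal X)\big),\qquad \|h\|_1=h^+(\mathcal X)+h^-(\mathcal X).$$

Markov kernels contract both norms, and $\|h\|_1=2\|h\|$ when $h(\mathcal X)=0$. Set

$$D_n=\Big\|\sum_{k=0}^{n-1}\sigma P^k\Big\|,\qquad B_n=\max_{m\le n}D_m,\qquad B_\infty=\sup_n D_n .$$

Thus $D_n/n$ is the distance between the ergodic average laws. (For averages over the times $1,\dots,n$, replace $\mu$ and $\nu$ by $\mu P$ and $\nu P$.) Since $D_{m+n}\le D_m+D_n$, the limit of $D_n/n$ exists.

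A *shift-coupling* is a joint construction of the two chains and of two random times $T,T'$, its *epochs*. These are either both infinite or both finite, and in the latter case $X_{T+k}=X'_{T'+k}$ for all $k\ge0$. It is *successful* if the epochs are finite almost surely.

The lists $X_0,\dots,X_{m-1}$ and $X'_0,\dots,X'_{m-1}$ then share at least $m-\max(T,T')$ entries. Hence

$$\max_{m\le n}\Big\|\sum_{k=0}^{m-1}(\delta_{X_k}-\delta_{X'_k})\Big\|\le\min\big(\max(T,T'),n\big).\tag{1}$$

Taking expectations gives Thorisson's shift-coupling inequality, in the following form.

**Proposition 1.** *Every shift-coupling satisfies $B_n\le\mathbf E\min(\max(T,T'),n)$ for all $n$.*

By a *stopping rule* we mean a randomized stopping time, possibly infinite. A shift-coupling is *given by stopping rules* if $T$ is a stopping rule for $\{X_k\}$ and $T'$ is one for $\{X'_k\}$.

Such shift-couplings arise by a standard *gluing* argument. Let $T$ and $T'$ be stopping rules for the separate chains, carrying labels $N$ and $N'$ which are known on stopping. Suppose that the law of $(N,X_T)$ on $\{T<\infty\}$ equals that of $(N',X'_{T'})$ on $\{T'<\infty\}$. Let $Z=(N,X_T,X_{T+1},\dots)$, with a fixed extra value when $T=\infty$, and define $Z'$ similarly. By the strong Markov property, $Z$ and $Z'$ have the same law. We draw $Z$, set $Z'=Z$, and draw the remaining variables of each chain from their conditional law given this value. The result is a shift-coupling with equal labels, and the joint law of each chain and its rule is unchanged.

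Now let $\rho$ and $\tilde\rho$ be signed measures of total mass zero. A *round from $\rho$ to $\tilde\rho$* is a pair of finite stopping rules $S,S'$, for chains started from the unnormalized measures $\rho^+$ and $\rho^-$, such that

$$\mathbf P_{\rho^+}(X_S\in\cdot)-\mathbf P_{\rho^-}(X'_{S'}\in\cdot)=\tilde\rho .$$

Its *cost* is $\mathbf E_{\rho^+}S+\mathbf E_{\rho^-}S'$. We build rounds from rules with a prescribed occupation measure (cf. Greven, 1987, and the local rule of Lovász and Winkler, 1995).

**Lemma 2.** *Let $\rho$ have total mass zero, and suppose that $\rho=hL+ch$ for a signed measure $h$ and a number $c\ge0$. Then there is a round from $\rho$ to $ch$ with $\mathbf E_{\rho^+}S\le h^+(\mathcal X)$ and $\mathbf E_{\rho^-}S'\le h^-(\mathcal X)$.*

**Proof.** We have $(1+c)h=\rho+hP\le\rho^++h^+P$, and so $h^+\le\rho^++h^+P$. Let $r:\mathcal X\to[0,1]$ be the density of $h^+$ with respect to $\rho^++h^+P$. Define $S$ by continuing, at each time $k\ge0$, with probability $r(X_k)$, and stopping otherwise.

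The measures $\eta_n=\sum_{k<n}\mathbf P_{\rho^+}(X_k\in\cdot\,,\,S>k)$ satisfy

$$\eta_0=0,\qquad \eta_{n+1}=r\cdot(\rho^++\eta_nP).$$

By induction $\eta_n\le h^+$. So they increase to a measure $\eta\le h^+$ with $\eta=r\cdot(\rho^++\eta P)$, and $\mathbf E_{\rho^+}S=\eta(\mathcal X)\le h^+(\mathcal X)$. The law of $X_S$ is

$$(1-r)\cdot(\rho^++\eta P)=\rho^+-\eta L .$$

The measure $\zeta=h^+-\eta$ satisfies $\zeta=r\cdot(\zeta P)\le\zeta P$. Since $\zeta$ and $\zeta P$ have the same finite mass, they are equal. Hence $X_S$ has law $\rho^+-h^+L$.

In the same way we obtain $S'$ with stopped law $\rho^--h^-L$. The two laws differ by $\rho-hL=ch$. ∎

**Lemma 3.** *Let $\sigma_0=\sigma$, and suppose that for each $j\ge1$ we have a round from $\sigma_{j-1}$ to $\sigma_j$, of cost $c_j$. Then there are a shift-coupling given by stopping rules and a random $N\in\{0,1,\dots,\infty\}$, with $\mathbf P(N>j)=\|\sigma_j\|$ for all $j$, such that the following holds. If $N<\infty$, each epoch is the time that its chain spends in rounds $1,\dots,N$, and otherwise both epochs are infinite. In particular, for all $J\ge0$ and $n\ge1$,*

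$$\mathbf E\min(T+T',n)\le\sum_{j=1}^Jc_j+n\|\sigma_J\| .\tag{2}$$

**Proof.** Let $\alpha_j$ and $\beta_j$ be the two stopped laws of round $j$. Regard the start as a round 0 of zero duration, with $\alpha_0=\mu$ and $\beta_0=\nu$. If $Q_j=\alpha_j\wedge\beta_j$, then

$$\alpha_j=Q_j+\sigma_j^+,\qquad \beta_j=Q_j+\sigma_j^- .$$

Run the first chain through the rounds in turn. If it ends round $j$ at $x$, then with probability $(dQ_j/d\alpha_j)(x)$ let $T$ be the current time and set $N=j$. If this never happens, set $T=N=\infty$. By induction, the chain enters round $j+1$ with law $\sigma_j^+$, and $\mathbf P(N=j,\,X_T\in\cdot)=Q_j$.

Treat the second chain likewise, and glue. For (2), bound $\min(T+T',n)$ by the total time spent in the first $J$ rounds when $N\le J$, and by $n$ otherwise. ∎

We shall also need to pass to a limit in the Poisson equation $hL=\sigma$. The argument is that of Lin and Sine (1983).

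**Lemma 4.** *Suppose that $\|h_iL-\sigma\|\to0$ and $b=\liminf\|h_i\|_1<\infty$. Then $hL=\sigma$ for some signed measure $h$ with $\|h\|_1\le b$.*

**Proof.** Pass to a subsequence with $\|h_i\|_1\to b$. Let $\phi$ be a weak\* cluster point in the dual of the space of bounded measurable functions. Then $\|\phi\|_1\le b$ and $\phi L=\sigma$.

By Yosida and Hewitt (1952), $\phi=h+\psi$ with $h$ countably additive and $\psi$ purely finitely additive, and the norm of any sum of this form is the sum of the norms. In particular $\|h\|_1\le b$. Now $\psi P=\psi+(hL-\sigma)$, so

$$\|\psi\|_1\ge\|\psi P\|_1=\|\psi\|_1+\|hL-\sigma\|_1 .$$

Hence $hL=\sigma$. ∎

## 3. THE CONVERSE INEQUALITY.

We may assume that $\sigma\neq0$. For $t\ge0$, consider the Markov kernel

$$R_t=(I+tL)^{-1}=\frac1{1+t}\sum_{k\ge0}\Big(\frac t{1+t}\Big)^kP^k,$$

and set

$$a(t)=\|\sigma R_t\|,\qquad g(t)=t\,a(t).$$

These functions are continuous. We need three further facts about them.

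First, $a$ is non-increasing (cf. Peres and Sousi, 2015, Lemma 2.7). Indeed, for $s<t$ we have $R_t=R_s\big(\frac stI+(1-\frac st)R_t\big)$, and the second factor is a Markov kernel.

Second, $\sigma=\sigma R_t(I+tL)$ gives $\|\sigma\|\le(1+2t)a(t)$. Hence

$$g(t)\ge\|\sigma\|/4\qquad\text{for }t\ge1/2.\tag{3}$$

Third, let $G$ be a positive integer variable with $\mathbf P(G>k)=(t/(1+t))^k$. Then $(1+t)\sigma R_t=\mathbf E\sum_{k<G}\sigma P^k$. Subadditivity gives $D_G\le\lceil G/n\rceil B_n$, and $\mathbf E\lceil G/n\rceil=\sum_{i\ge0}\mathbf P(G>in)$. Therefore

$$(1+t)\,a(t)\le\mathbf E D_G\le\frac{B_n}{1-(t/(1+t))^n}.\tag{4}$$

Let $g_\infty=\liminf_{t\to\infty}g(t)$. The measure $h_t=t\sigma R_t$ satisfies $h_tL=\sigma-h_t/t$ and $\|h_t\|_1=2g(t)$. So if $g_\infty<\infty$, Lemma 4 lets us fix a signed measure $h_*$ with

$$h_*L=\sigma,\qquad\|h_*\|_1\le2g_\infty .\tag{5}$$

We now choose the rounds. For $u\in[0,1)$ and $j\ge1$, let

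$$b_j=\tfrac14\|\sigma\|\,e^{\,j-1+u},\qquad t_j=\sup\{t\ge0:\ g(t)\le b_j\}\in(0,\infty].$$

Suppose first that $t_j<\infty$, so that $g(t_j)\le b_j$. Set $\sigma_j=\sigma_{j-1}R_{t_j}=\sigma R_{t_1}\cdots R_{t_j}$. The resolvents commute, so $\|\sigma_j\|\le a(t_j)$. With $h=t_j\sigma_j$ we have

$$\sigma_{j-1}=\sigma_j(I+t_jL)=hL+h/t_j .$$

Lemma 2 therefore gives a round from $\sigma_{j-1}$ to $\sigma_j$, of cost at most $2t_j\|\sigma_j\|\le2b_j$.

Suppose next that $j$ is the first index with $t_j=\infty$. Then $g_\infty\le b_j$, and $h=h_*R_{t_1}\cdots R_{t_{j-1}}$ solves $hL=\sigma_{j-1}$. Lemma 2 with $c=0$ gives a round from $\sigma_{j-1}$ to $\sigma_j=0$, again of cost at most $2b_j$. All later rounds are then empty.

In every case, the rounds satisfy

$$c_j\le2b_j,\qquad\text{and}\qquad\|\sigma_j\|\le a(t)\ \text{ whenever }g(t)\le b_j .\tag{6}$$

We draw $u$ uniformly from $[0,1)$, and given $u$ we use the shift-coupling of Lemma 3. (The $t_j$ are monotone in $u$, and $\mathcal X$ is standard Borel, so all the densities involved can be chosen jointly measurable in $u$ and $x$.) Since $u$ is independent of each chain, the epochs are still stopping rules.

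Fix $t\ge1/2$, and let $J$ be the first index with $b_J\ge g(t)$. By (3), $\log(b_J/g(t))$ is the fractional part of $u-\log(4g(t)/\|\sigma\|)$, which is uniform on $[0,1)$. Thus $\mathbf E\,b_J=(e-1)g(t)$. Also $\sum_{j\le J}b_j\le\frac e{e-1}b_J$. Applying (2) and (6) for each $u$, and averaging, we obtain

$$\mathbf E\min(T+T',n)\le(2et+n)\,a(t),\qquad t\ge1/2,\quad n\ge1 .$$

For $n\ge3$ we take $t=n/2-1$. Then $2et+n\le(2e+2)(1+t)$ and $(t/(1+t))^n\le e^{-2}$. By (4),

$$\mathbf E\min(T+T',n)\le\frac{2e+2}{1-e^{-2}}\,B_n\le9B_n .$$

For $n\le2$, inequality (2) with $J=0$ gives the bound $n\|\sigma\|\le2B_n$.

Finally, (6) shows that $\mathbf P(T=\infty)\le a(t)$ for every $t$. By (4) we have $a(t)\le\mathbf ED_G/\mathbf EG$, and this ratio tends to $\lim D_n/n$ as $t\to\infty$. Proposition 1 gives the reverse inequality $\mathbf P(T=\infty)\ge\lim D_n/n$. We have proved the following.

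**Theorem 5.** *Let $P$ be any Markov kernel on a standard Borel space, and let $\mu$ and $\nu$ be any initial distributions. There is a shift-coupling, given by stopping rules, such that for every $n\ge1$,*

$$B_n\;\le\;\mathbf E\min\big(\max(T,T'),n\big)\;\le\;\mathbf E\min(T+T',n)\;\le\;9B_n .$$

*Moreover $\mathbf P(T=\infty)=\lim_nD_n/n$, the least value possible for any shift-coupling.*

**Remarks.**

1. Any true bound $D_n/n\le C_n/n$, with $C_n$ non-decreasing, therefore follows within a factor of 9 from Proposition 1. Every bound that Proposition 1 can produce has this form.
2. Example 6.2 shows that $B_n$ cannot be replaced by $D_n$, and that 9 cannot be replaced by any number below 2. So Griffeath's equality has no literal analogue here. We do not know the best constant.
3. Any random sequence with standard Borel values is a Markov chain on path space, with the shift as its kernel. So the inequalities hold for two arbitrary such sequences, with $D_n$ computed from the laws of the shifted paths. The epochs may then depend on the future.
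4. Like Griffeath's coupling, the construction uses the laws which one would hope to estimate, and it is not claimed to be co-adapted. It determines what the method can achieve, and is not a simulation algorithm.

**Corollary 6.** *Let $T,T'$ be the epochs of Theorem 5, and let $\tilde T,\tilde T'$ be the epochs of any other shift-coupling. For every non-decreasing concave $\varphi$ with $\varphi(0)=0$, extended to $\infty$ by its limit,*

$$\mathbf E\,\varphi(T+T')\le9\,\mathbf E\,\varphi\big(\max(\tilde T,\tilde T')\big).$$

**Proof.** For $\varphi(s)=\min(s,n)$, combine Theorem 5 and Proposition 1. Letting $n\to\infty$ covers $\varphi(s)=s$. In general the increments $\Delta_n=\varphi(n)-\varphi(n-1)$ decrease to some $\Delta\ge0$, and on the integers

$$\varphi(s)=\Delta s+\sum_{n\ge1}(\Delta_n-\Delta_{n+1})\min(s,n). \qquad ∎$$

Roberts and Rosenthal (1997, Section 2, Remark 3) distinguish the ergodic average of the distributions from the distribution of the ergodic average. As far as the starting distribution is concerned, the first controls the second.

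**Corollary 7.** *Under the shift-coupling of Theorem 5, for every $n$,*

$$\mathbf E\max_{m\le n}\Big\|\sum_{k<m}(\delta_{X_k}-\delta_{X'_k})\Big\|\;\le\;9\max_{m\le n}\Big\|\mathbf E\sum_{k<m}(\delta_{X_k}-\delta_{X'_k})\Big\| .$$

*Also, if $F:\mathcal X^n\to\mathbf R$ is measurable and symmetric, and changes by at most 1 when one argument is changed, then*

$$\mathbf E\,\big|F(X_0,\dots,X_{n-1})-F(X'_0,\dots,X'_{n-1})\big|\le9B_n .$$

**Proof.** The first claim follows from (1) and Theorem 5. For the second, after a permutation the two lists differ in at most $\min(\max(T,T'),n)$ places. ∎

The theorem also extends to continuous time.

**Corollary 8.** *Consider a Markov process with càdlàg paths in a Polish space and transition kernels $P_s$. Let $D(t)=\|\int_0^t\sigma P_s\,ds\|$ and $B(t)=\sup_{s\le t}D(s)$. There is a shift-coupling, given by stopping rules, with $\mathbf E\min(T+T',t)\le20B(t)$ for all $t>0$.*

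**Proof.** Assume $\sigma\ne0$. As $t\downarrow0$, the measures $t^{-1}\int_0^t\sigma P_s\,ds$ converge weakly to $\sigma$. By lower semicontinuity of the norm, there is $\delta>0$ with $D(t)\ge t\|\sigma\|/2$ for all $t\le\delta$.

With probability $1-\|\sigma\|$, start both processes from $\mu\wedge\nu$, normalized, and keep them together. Otherwise start them from $\sigma^\pm/\|\sigma\|$, run each for an independent uniform time in $[0,\delta]$, and then use the construction of Theorem 5 for the kernel $P_\delta$, gluing the whole paths. For this discrete chain, $D_n=D(n\delta)/(\delta\|\sigma\|)$.

For $t\le\delta$ we have $\mathbf E\min(T+T',t)\le t\|\sigma\|\le2B(t)$. For $t>\delta$, put $n=\lfloor t/\delta\rfloor$, so that $t\le2n\delta$. Then

$$\mathbf E\min(T+T',t)\le\delta\|\sigma\|+18B(n\delta)\le20B(t). \qquad ∎$$

A simpler choice of rounds, in effect Griffeath's construction along a random clock, gives a tail bound which applies also to rates faster than $1/n$. Let $d_n^*$ be the minimum of $\|\sum_{k=0}^nw_k\,\sigma P^k\|$ over probability vectors $w$.

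**Proposition 9.** *There is a shift-coupling, given by stopping rules, with $\mathbf P(\max(T,T')\ge4n)\le d_n^*$ for all $n\ge1$. For $0<\gamma<1$, a shift-coupling with $\mathbf E(T+T')^\gamma<\infty$ exists if and only if $\sum_nn^{\gamma-2}D_n<\infty$.*

**Proof.** In round $j$, run each chain for an independent time whose law is an optimal $w$ for $n=2^{j-1}$. The resulting kernels commute, so $\|\sigma_j\|\le d^*_{2^{j-1}}$. If $N\le j$ in Lemma 3, then $T,T'<2^j$. Choosing $j$ with $n\le2^{j-1}<2n$ proves the first claim.

Since $d_n^*\le D_n/n$, convergence of the series is sufficient. It is necessary by Proposition 1, because $\sum_nn^{\gamma-2}\min(s,n)\le C_\gamma s^\gamma$. ∎

Proposition 9 does not imply Theorem 5. For example, summing the tail bound $D_n/n$ loses a logarithm when $D_n$ tends to a positive constant, which is the usual case in Monte Carlo work.

## 4. EXACT VALUES AND POTENTIAL THEORY.

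Let $e_Q$ and $e'_Q$ be the least expected durations of stopping rules leading from $\mu$ and from $\nu$ to a distribution $Q$. Using Baxter and Chacon (1976), Roberts and Rosenthal (1997, Section 3) placed the optimal value of $\mathbf E\max(T,T')$ between $\inf_Q\max(e_Q,e'_Q)$ and $\inf_Q(e_Q+e'_Q)$, for stationary $\nu$. They noted that these quantities seem hard to compute.

We now evaluate both, and identify the first with the asymptotic bias. The link between pairs of stopping rules and the Poisson equation is due to Greven (1987). What we add is the comparison with arbitrary epochs and with $D_n$.

**Theorem 10.** *Let the infima on the left range over all shift-couplings.*

*(a) We have*

$$\inf\mathbf E(T+T')=\inf\{\|h\|_1:hL=\sigma\},\qquad\inf\max(\mathbf ET,\mathbf ET')=\inf\{\|h\|:hL=\sigma\},$$

*and neither value changes if only stopping rules are allowed. The first infimum is attained, and lies between $B_\infty$ and $2B_\infty$.*

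*(b) Suppose also that $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$, where $\pi$ is stationary. Then*

$$\lim_{n\to\infty}D_n=\min\,\max(\mathbf ET,\mathbf ET').$$

*When this is finite, $h=\sum_{k\ge0}\sigma P^k$ converges in norm, and the minimum is attained by stopping rules with common stopped law $Q=\mu-h^+L$.*

**Proof.** (a) If $hL=\sigma$, then Lemmas 2 and 3, with a single round from $\sigma$ to 0, give stopping rules with $\mathbf ET\le h^+(\mathcal X)$ and $\mathbf ET'\le h^-(\mathcal X)$. Their common stopped law is $\mu-h^+L$.

Conversely, take any shift-coupling with $\mathbf E(T+T')<\infty$, and set

$$h=\mathbf E\Big(\sum_{k<T}\delta_{X_k}-\sum_{k<T'}\delta_{X'_k}\Big).$$

Then $h^+(\mathcal X)\le\mathbf ET$ and $h^-(\mathcal X)\le\mathbf ET'$, so it suffices to show that $hL=\sigma$. For bounded measurable $f$, consider the martingale

$$M_n=\sum_{k<n}\big(f(X_{k+1})-Pf(X_k)\big)=f(X_n)-f(X_0)+\sum_{k<n}Lf(X_k),$$

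and define $M'_n$ similarly. Then $\mathbf E(M_T-M'_{T'})=(hL-\sigma)(f)$.

Optional stopping does not apply, since the epochs need not be stopping times. However, the paths agree after the epochs, so $M_T-M'_{T'}=M_{T+n}-M'_{T'+n}$ for every $n$. Since $\mathbf EM_n=\mathbf EM'_n=0$,

$$(hL-\sigma)(f)=\mathbf E(M_{T+n}-M_n)-\mathbf E(M'_{T'+n}-M'_n).$$

We average this over $0\le n<m$. We have

$$\frac1m\sum_{n<m}(M_{T+n}-M_n)=\frac1m\sum_{k<T}(M_{m+k}-M_k).$$

This is bounded by $2T\sup|f|$ in absolute value. It tends to 0 almost surely as $m\to\infty$, by the strong law for martingales with bounded increments. The same holds for $M'$, so dominated convergence gives $hL=\sigma$.

The first infimum is attained, by Lemma 4. It is at least $B_\infty$ by Proposition 1. It is at most $2B_\infty$ by (5), since (4) gives $g_\infty\le B_\infty$.

(b) Under the hypothesis, $\|\rho P^n\|\to0$ whenever $\rho(\mathcal X)=0$. Write $W_n=\sum_{k<n}P^k$. From $\sigma W_m(I-P^n)=\sigma W_n(I-P^m)$ we get $D_m\le2\liminf_nD_n$ for every $m$. So if $B_\infty=\infty$, both sides are infinite.

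Otherwise $hL=\sigma$ has a solution, and by subtracting a multiple of $\pi$ we may take $h(\mathcal X)=0$. Then $\sigma W_n=h-hP^n\to h$, so $D_n\to\|h\|=h^+(\mathcal X)=h^-(\mathcal X)$. Every other solution has the form $h+c\pi$. Its positive part dominates $h^+$ if $c\ge0$, and its negative part dominates $h^-$ if $c\le0$. Thus $h$ minimizes $\|\cdot\|$, and (a) completes the proof. ∎

**Remark.** For an irreducible chain on a finite space, let $T_j$ be the hitting time of $j$. The solutions of $hL=\sigma$ are $h(j)=\pi(j)(\mathbf E_\nu T_j-\mathbf E_\mu T_j+c)$; see Aldous and Fill (2002, Chapter 2). Hence

$$\min\mathbf E(T+T')=\min_c\sum_j\pi(j)\,\big|\mathbf E_\mu T_j-\mathbf E_\nu T_j-c\big| .$$

The random target bound of Roberts and Rosenthal (1997, Corollary 3) is $\sum_j\pi(j)\mathbf E_\mu T_j$. The optimum involves only differences of hitting times.

## 5. PATHS WHICH MERELY INTERSECT.

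Suppose we know only that $X_T=X'_{T'}$. Splicing the paths at these times can destroy the Markov property (see Rosenthal, 1997). For this reason Roberts and Rosenthal (1997, Corollary 2) impose a conditional Markov property on the joint construction. The next result shows that dropping it costs a factor of 2 in probability, and nothing in time. For meetings at equal times, the limiting total variation distance was shown to be at most $1/2$, when a meeting is certain, by Hirscher and Martinsson (2018).

**Theorem 11.** *Suppose that under some joint construction of the two chains,*

$$\mathbf P(X_i=X'_j\text{ for some }i,j\le m)\ge p .$$

*Then there is a shift-coupling, given by stopping rules, with $\mathbf P(\max(T,T')\le m)\ge p/2$. The constant $1/2$ cannot be increased.*

**Proof.** Let $\mathcal S_\mu$ be the set of families $q=(q_0,\dots,q_m)$ of non-negative measures such that

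$$\sum_{i\le k}q_iP^{k-i}\le\mu P^k,\qquad 0\le k\le m .$$

These are exactly the families $q_k=\mathbf P_\mu(T=k,\,X_k\in\cdot)$ which arise from stopping rules. Indeed, the law of $X_k$ on $\{T\ge k\}$ is $\mu P^k-\sum_{i<k}q_iP^{k-i}$, and at time $k$ we may stop any part of it. Define $\mathcal S_\nu$ similarly.

Identify each measure with its density with respect to $\lambda=\sum_{k\le m}(\mu+\nu)P^k$. Both sets are then convex, closed and bounded in $L^2(\lambda)^{m+1}$, and hence weakly compact.

For $q\in\mathcal S_\mu$ and $q'\in\mathcal S_\nu$, write $Q=\sum_k q_k$ and $Q'=\sum_k q'_k$. Then

$$(Q\wedge Q')(\mathcal X)=\min_{0\le f\le1}\big(Q(f)+Q'(1-f)\big).$$

Given $f$, stop the first chain on entering $A=\{f\ge1/2\}$, and the second on entering $A^c$. If the paths intersect by time $m$, the common point lies in one of these two sets. So the probabilities of stopping by time $m$ add up to at least $p$, and $Q(f)+Q'(1-f)\ge p/2$.

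The expression $Q(f)+Q'(1-f)$ is affine and weakly continuous in each of $(q,q')$ and $f$, and both range over weakly compact convex sets. By the minimax theorem (Sion, 1958), some fixed pair $(q,q')$ has $(Q\wedge Q')(\mathcal X)\ge p/2$. Retain a stop of the first chain with probability $d(Q\wedge Q')/dQ$, and set $T=\infty$ if no stop is retained by time $m$. Do likewise for the second chain, and glue.

For the last claim, fix $\epsilon>0$. Hirscher and Martinsson (2018) give a chain and states $x,y$ from which two copies can be coupled to meet almost surely, although $\lim_n\|P^n(x,\cdot)-P^n(y,\cdot)\|>1/2-\epsilon$. Choose $m$ so that they meet by time $m$ with probability at least $1-\epsilon$, and consider the space-time chain $(k,X_k)$ frozen at time $m$. For this chain $\lim D_n/n>1/2-\epsilon$. By Proposition 1, no shift-coupling succeeds with probability greater than $1/2+\epsilon$. ∎

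**Corollary 12.** *Suppose that the hypothesis of Theorem 11 holds, with the same $m\ge1$ and $p>0$, for every pair of starting points. Then for all $\mu$ and $\nu$ there is a shift-coupling with $\mathbf E(T+T')\le8m/p$. In particular $D_n/n\le8m/(pn)$ for all $n$.*

**Proof.** Let $K=\frac1{2m}\sum_{k<2m}P^k$. By Theorem 11 and Proposition 1, $\|K(x,\cdot)-K(y,\cdot)\|\le1-p/4$ for all $x,y$. Hence $\|\sigma K^j\|_1\le2(1-p/4)^j$.

Now $I-K=WL$, where $W=\frac1{2m}\sum_{k<2m}\sum_{i<k}P^i$ is a non-negative kernel of mass less than $m$. So $h=\sum_{j\ge0}\sigma K^jW$ solves $hL=\sigma$, and $\|h\|_1\le8m/p$. Apply Theorem 10(a). ∎

For independent copies of a reversible chain, a bound on the mixing time by the intersection time was proved by Peres, Sauerwald, Sousi, and Stauffer (2017).

## 6. EXAMPLES.

### 6.1. Singular occupation measures give the wrong rate.

Let the chain move deterministically from $(i,x)$ to $(i,x+1)$ on $\{1,2,\dots\}\times\mathbf Z$. Set $\ell_i=2^i$ and $N_i=2^{\ell_i}$. Choose $i$ with probability $p_i=1/(i(i+1))$, and then $k$ uniformly from $\{0,\dots,N_i-1\}$. Let $\mu$ be the law of $(i,k\ell_i)$, and $\nu$ the law of $(i,(k+1)\ell_i-1)$.

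On line $i$, pair the point $k\ell_i$ with $k\ell_i-1$ for $k\ge1$, and pair $0$ with $N_i\ell_i-1$. Proposition 1 gives

$$B_n\le1+\sum_ip_i\min(\ell_i,n/N_i)\le2+\log_2n .$$

So the epochs of Theorem 5 have finite moments of every order below 1.

Now take any successful shift-coupling whose occupation measures $\eta=\mathbf E\sum_{k<T}\delta_{X_k}$ and $\eta'=\mathbf E\sum_{k<T'}\delta_{X'_k}$ are mutually singular. On each line, $\eta-\eta'$ is the distribution function of $\sigma$. This is non-negative, and vanishes on the support of $\nu$. Hence $T'=0$, and the first chain stops on first reaching the support of $\nu$.

Thus $T=\ell_i-1$ on line $i$, and $\mathbf P(T\ge2^i-1)=1/i$. So $T$ has no finite moment of any positive order. To obtain the correct rate, the two chains must be allowed to cover some of the same ground.

### 6.2. Limits to the converse.

Let $q\equiv3\pmod4$ be prime, and let $P$ be the rotation $x\mapsto x+1$ of $\mathbf Z_q$. Let $\mu$ be uniform on the set $A$ of non-zero squares, and let $\nu=\mu P$. It is classical that $|A\cap(A+n)|=(q-3)/4$ when $q$ does not divide $n$. For such $n$,

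$$D_n=\|\mu-\mu P^n\|=\frac{q+1}{2(q-1)},$$

while $D_n=0$ at multiples of $q$. So the running maximum is needed in Theorem 5.

The solutions of $hL=\sigma$ differ from $\mu$ by a constant. Since $\mu$ vanishes at more than half of the points, they all have $\|h\|_1\ge1$. The rotation is invertible, so subtracting $\min(T,T')$ from two finite epochs gives new epochs. Theorem 10 then shows that $\mathbf E\max(T,T')\ge1$ for every shift-coupling. As $q\to\infty$ we have $B_\infty\to1/2$. So the factor 2 in Theorem 10 is sharp, and the factor in Theorem 5 must be at least 2.

Corollary 6 does not extend to the costs $s^\gamma$ with $\gamma>1$. For the shift on $\mathbf Z$, let $\mu$ be uniform on $\{1,\dots,\ell\}$ and let $\nu=\mu P$. One shift-coupling has $\mathbf P(T+T'>0)=1/\ell$, and another has $T+T'=1$. But every shift-coupling satisfies

$$1\le\mathbf E(T+T')\le\mathbf P(T+T'>0)^{1-1/\gamma}\,\big(\mathbf E(T+T')^\gamma\big)^{1/\gamma}.$$

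So none is within a bounded factor of optimal for both costs as $\ell\to\infty$.

### 6.3. A reflecting random walk.

Consider the walk on $\{0,1,\dots\}$ which steps up with probability $q$, and down (or holds at 0) with probability $p=1-q>1/2$, as in Roberts and Rosenthal (1997, Section 4.2). Its stationary law $\pi$ is geometric with mean $q/(p-q)$. For $\mu=\delta_0$ and $\nu=\pi$, direct substitution shows that the solution of $hL=\sigma$ with total mass zero is

$$h(j)=\frac{\pi(j)}{p-q}\Big(\frac q{p-q}-j\Big).$$

In the optimal shift-coupling of Theorem 10(b), the first chain takes steps only from states below the stationary mean, and the second only from states above it. For $p=2/3$ we get $\lim D_n=\min\max(\mathbf ET,\mathbf ET')=3/2$.

No solution $h+c\pi$ is non-negative. By the proof of Theorem 10, every shift-coupling with $T'=0$ therefore has $\mathbf ET=\infty$. So it is essential here to shift both chains.

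### 6.4. An antithetic normal sampler.

Let $P(x,\cdot)=N(\theta x,1-\theta^2)$ with $-1<\theta<0$, and take $\mu=P(1,\cdot)$ and $\nu=\pi=N(0,1)$. If $H_j$ are the orthonormal Hermite polynomials, then $h=\sum_k\sigma P^k$ has $\pi$-density

$$\sum_{j\ge1}\frac{\theta^j}{1-\theta^j}H_j(1)H_j(\cdot).$$

Since $1-\theta^j\ge1-\theta^2$, the Cauchy–Schwarz inequality and Mehler's formula give

$$\min\mathbf E(T+T')\le\|h\|_1\le\frac1{1-\theta^2}\Big(\frac{e^{\theta^2/(1+\theta^2)}}{\sqrt{1-\theta^4}}-1\Big)^{1/2}.$$

So Proposition 1 can give the bound $2/n$ for $\theta=-0.75$, and $4/n$ for $\theta=-0.85$. Roberts and Rosenthal (1997, Section 4.6) report $149/n$ and $230/n$ from drift and minorization conditions. The difference therefore comes from the choice of epochs.

### 6.5. Finding an extra head in an ergodic sequence.

Let $\omega$ be a stationary ergodic sequence in $\{0,1\}^{\mathbf Z}$, with $p=\mathbf P(\omega_0=1)>0$. An *extra head rule* is a random integer $\Gamma$, possibly using further randomness, such that $(\omega_{\Gamma+k})_k$ has the law of $\omega$ given $\omega_0=1$ (see Liggett, 2002; Holroyd and Peres, 2005).

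Let $P$ be the shift, and let $\mu$ and $\nu$ be the unconditioned and conditioned laws. A successful shift-coupling gives the rule $\Gamma=T-T'$, and a rule gives the epochs $\Gamma^+,\Gamma^-$. Since $\nu P^k$ has density $\omega_{-k}/p$ with respect to $\mu$,

$$D_n=\frac1{2p}\,\mathbf E\,|\omega_1+\dots+\omega_n-np|,$$

which is $o(n)$ by the ergodic theorem.

Hence every rule has $\mathbf E\min(|\Gamma|,n)\ge B_n$, and by Theorem 5 one rule has $\mathbf E\min(|\Gamma|,n)\le9B_n$ for all $n$. An integrable rule exists if and only if $D_n$ is bounded. For $0<\gamma<1$, a rule with $\mathbf E|\Gamma|^\gamma<\infty$ exists if and only if

$$\sum_nn^{\gamma-2}\,\mathbf E\,|\omega_1+\dots+\omega_n-np|<\infty .$$

If the expected fluctuations are of order $n^H$ with $0<H<1$, the condition is $\gamma<1-H$. Independent tosses give Liggett's threshold $\gamma<1/2$.

The converse depends on time being one-dimensional. For independent tosses indexed by $\mathbf Z^2$, the averages of the two laws over an $n\times n$ box are within $O(1/n)$ of each other. Yet Holroyd and Liggett (2001) showed that no extra head rule in the plane is integrable.
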